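# Stochastic Hamiltonian Systems with Almost Constant Friction: Exponential Ergodicity without a Poincaré Inequality or an $L^2$ Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talay proved exponential convergence to the invariant law $\mu$ of a damped stochastic Hamiltonian system under a Lyapunov hypothesis, with constants depending on the test function. We show that this convergence need not be uniform in $L^2(\mu)$. For every $d\ge2$ and $\varepsilon_0\in(0,1]$ we construct a system on $\mathbf R^{2d}$ which satisfies his hypothesis. Its potential has quadratic growth, a bounded Hessian and a single critical point, and its friction takes values in $[1,1+\varepsilon_0]$. Nevertheless, the semigroup has norm one at all times on the centred functions of $L^2(\mu)$, the law $\mu$ satisfies no Poincaré inequality, and some square integrable observable has infinite asymptotic variance. The same potential with any constant friction gives exponential decay in $L^2$.

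Keywords: stochastic Hamiltonian systems, invariant measure, non-equilibrium steady state, hypocoercivity, Poincaré inequality, Lyapunov function

AMS Subject Classification: Primary 60H10, 60J60; Secondary 35K65, 60F10

## 1. Introduction

Let $Z_t=(X_t,Y_t)\in\mathbf R^d\times\mathbf R^d$ solve

$$
dX_t=Y_t\,dt,\qquad dY_t=-\nabla V(X_t)\,dt-F(X_t)Y_t\,dt+dW_t, \tag{1.1}
$$

where $W$ is a standard Brownian motion. We write $z=(x,y)$, $H(z)=V(x)+|y|^2/2$ and $P_tf(z)=\mathsf E_zf(Z_t)$. For a constant friction $F$, the invariant law $\mu$ is proportional to $e^{-2FH}$. Otherwise the system feels the nonuniform temperature $1/(2F(x))$, and in general $\mu$ is not explicit.

Under Hypothesis 1.1 below, Talay [14] proved that $P_tf-\mu(f)$ and all its derivatives decay exponentially when $f$ is smooth and its derivatives grow polynomially. His proof rests on the estimate

$$
\|P_tf-\mu(f)\|_{L^2(\mu)}\le C_f\,e^{-\gamma t} \tag{1.2}
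$$

of [14, Lemma 3.2]. Can one take $C_f=C\|f\|_{L^2(\mu)}$, or at least bound $C_f$ by a Sobolev norm of $f$ with respect to $\mu$?

Several results suggest a positive answer. For reversible diffusions, under local nondegeneracy assumptions, Lyapunov conditions and Poincaré inequalities are equivalent (Bakry, Cattiaux and Guillin [1]; Cattiaux, Guillin and Zitt [2]). For (1.1) with constant friction, uniform estimates come from hypocoercivity (Villani [15]; Dolbeault, Mouhot and Schmeiser [4]). They have been extended to various systems with a non-explicit invariant law by Wang [16], Iacobucci, Olla and Stoltz [8], Dietert [3], and Monmarché and Wang [13]. For Lipschitz drifts which contract at large distances, Huang, Kopfer and Ren [7] obtain a logarithmic Sobolev inequality for $\mu$, and Monmarché [12] deduces uniform decay in $L^2(\mu)$. The reverse passage, from $L^2$ decay to Lyapunov functions, is studied in [11].

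We show that the answer is negative in every dimension $d\ge2$, even for frictions arbitrarily close to a constant. Our potential is comparable to $|x|^2$, has a bounded Hessian and has no critical point except $0$. The law $\mu$ has sub-Gaussian tails. Yet no Sobolev norm controls $C_f$, and $\mu$ violates the Poincaré inequality even when the squared gradient is weighted by $(1+|z|)^a$ with $a<2$ (Theorem 3.1). The ergodic average of some $f\in L^2(\mu)$ has infinite asymptotic variance (Theorem 4.1).

For Markov chains, related phenomena are known. Häggström [6] gave a geometrically ergodic chain for which the central limit theorem fails in $L^2$, and Kontoyiannis and Meyn [9] showed that geometric ergodicity does not imply an $L^2$ spectral gap. We borrow from such examples the idea of long paths, entered from one end, along which the stationary mass is constant. For a chain one can prescribe these transitions. In (1.1) they must be produced by a gradient force, an almost constant friction and a continuous motion, and $\mu$ is unknown. We know of no earlier example of this kind.

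We cut into the side of a paraboloid a sequence of shallow, gently sloping canals, at distances $R_j\to\infty$ from the origin. Each canal is slightly colder than its surroundings, except near its upper end. Particles therefore enter it mostly from upstream, and then drift along it for a time of order $\log R_j$. Pumping particles over a barrier by a temperature difference is Landauer's blowtorch effect [10]. We also use exponential Lyapunov functions in the manner of Wu [17], and the action functional of Freidlin and Wentzell [5]. Large deviations alone are too coarse, since we must compare probabilities of order $e^{-CR_j^2}$ up to powers of $\log R_j$. The comparison is made in Lemma 3.5 by a small shift of the noise.

**Notation and assumptions.** The generator of (1.1) is

$$
L=y\cdot\partial_x-(\nabla V+Fy)\cdot\partial_y+\tfrac12\Delta_y .
$$

For (1.1), the hypothesis of [14] reads as follows. Our $\Gamma$ is the function $H+R$ of that paper.

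**Hypothesis 1.1.** The functions $V$ and $F$ are smooth, $V$ and its derivatives grow polynomially, and $F$ and its derivatives are bounded. There are $\delta,M,\nu>0$ and a function $\Gamma$, with polynomially growing second derivatives, such that

$$
\nu\le F\le M,\qquad \nu|z|^2\le H+M,\qquad \delta(|x|^\nu+|y|^\nu)\le\Gamma+M,
$$

$$
L\Gamma\le-\delta\Gamma+M,\qquad |\partial_y\Gamma|^2\le M(\Gamma+1). \tag{1.3}
$$

Conditions (1.22)–(1.23) of [14] are automatic here. The printed hypothesis also asks that $\partial_yH$ be bounded. This is incompatible with its condition (1.23), and we read it, as the examples of [14] require, as a bound on the derivatives of $\partial_yH$.

## 2. Construction, moments and ergodicity of the system

We first build one canal at unit scale, with width of order $r\in(0,1/10]$ and slope $\eta\in[0,\eta_0]$, where $\eta_0$ is a small constant. Throughout, $c$ and $C$ denote positive constants independent of these parameters and of the scales introduced below.

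### 2.1. One canal

Fix a smooth function $\omega$ such that $\omega(t)=|t|-1$ for $|t|\ge1/2$, and $|t|-1\le\omega(t)\le-1/2$ for $|t|\le1/2$. The cross-section of the canal is

$$
\bar w(u):=\int_0^u r\,\omega(t/r-1)\,dt .
$$

Its critical points are a *ridge* at $u=0$ and a *well* at $u=2r$. More precisely,

$$
\begin{aligned}
&\bar w(u)=-u^2/2\quad(u\le r/2), &&\bar w(u)=\bar w(2r)+(u-2r)^2/2\quad(u\ge 3r/2),\\
&-r\le\bar w'\le-r/2\ \text{ on }[r/2,3r/2], &&-r^2\le\bar w(2r)\le-3r^2/4 .
\end{aligned}\tag{2.1}
$$

Choose a smooth function $w$ with $|w''|\le C$ and

$$
w(t)=t^2/2\ \text{ for }t\notin(\tfrac12,20),\qquad w(4+u)=6+\bar w(u)\ \text{ for }|u|\le3,\qquad w'\ge c\ \text{ on }[\tfrac12,1]\cup[7,20].
$$

Fix $n\ge 23+\sup_{r,t}|w(t)-t^2/2|$. For the longitudinal profile, choose a smooth function $a_0$ such that:

- $a_0(t)=t^2/2$ for $|t-n|\ge20$;
- $a_0'=0$ on $[n,n+12]$, and $a_0'>0$ elsewhere on $(0,\infty)$;
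- $a_0'$ is monotone on $[n-2,n]$ and on $[n+12,n+14]$.

Set $a_\eta:=a_0+\eta\tilde a$, where $\tilde a$ is smooth, supported in $[n-3,n+15]$, and $\tilde a(n+s)=s$ for $-2\le s\le14$.

Fix $n'\ge20+\sup_{\eta,t}|a_\eta(t)-t^2/2|$, and let

$$
\mathcal R_0:=[n-20,n+20]\times[-n',n'],\qquad \mathcal R:=[n-22,n+22]\times[-n'-2,n'+2].
$$

For $i=1,2$, let $\psi_i:\mathbf R\to[0,1]$ be smooth, equal to $1$ on the $i$-th factor of $\mathcal R_0$, supported in the $i$-th factor of $\mathcal R$, and such that $|\psi_i'|\le1$. For $q\in\mathbf R^2$ define

$$
U_{r,\eta}(q):=\frac{|q|^2}2+\Big(a_\eta(q_1)-\frac{q_1^2}2\Big)\psi_2(q_2)+\psi_1(q_1)\Big(w(q_2)-\frac{q_2^2}2\Big).
$$

For $\eta=0$, the height of the ridge and the set of nonzero critical values are

$$
\Lambda:=a_0(n)+6,\qquad \mathcal C_r:=\{a_0(n),\ \Lambda,\ \Lambda+\bar w(2r)\}.
$$

**Lemma 2.1.** *The function $U=U_{r,\eta}$ equals $|q|^2/2$ outside $\mathcal R$ and $a_\eta(q_1)+w(q_2)$ on $\mathcal R_0$. It satisfies $|D^kU|\le C_kr^{2-k}$ for $k\ge2$. On $\mathcal R$,*

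$$
c\le U\le C,\qquad |\nabla U|\ge c\,\big(\eta+\operatorname{dist}(U,\mathcal C_r)\big). \tag{2.2}
$$

*Proof.* Only the lower bounds in (2.2) need an argument. Let $q\in\mathcal R$. If $|q_1-n|>20$, then $U\ge q_1^2/2$, and $\partial_1U\ge1$ by the choice of $n$. If $|q_2|>n'$, then $U\ge q_2^2/2$, and $|\partial_2U|\ge1$ by the choice of $n'$.

It remains to treat $\mathcal R_0$. On $[n-2,n+14]$ we have $a_\eta'=\eta+a_0'$ and, by monotonicity, $|a_\eta-a_0(n)|\le14\eta+2a_0'$. On the rest of $[n-20,n+20]$ we have $a_\eta'\ge c$ if $\eta_0$ is small. Hence

$$
a_\eta'\ge c\,(\eta+|a_\eta-a_0(n)|)\quad\text{on }[n-20,n+20].
$$

In particular $U\ge(n-20)^2/2$ on $\mathcal R_0$. By (2.1) and the choice of $w$,

$$
|w'|\ge c\operatorname{dist}\big(w,\{0,6,6+\bar w(2r)\}\big)\quad\text{on }[-n',n'].
$$

Adding these two inequalities gives (2.2). □

Near the canal we use the coordinates $s=q_1-n$ and $u=q_2-4$. In these coordinates, the *cold box* is

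$$
\mathcal B:=[-1,8]\times[-1,1].
$$

Fix smooth functions $\chi,\phi:\mathbf R^2\to[0,1]$ as follows. The function $\chi$ equals $1$ on $\mathcal B$ and is supported in $\{(s,u)\in[-2,9]\times[-2,2]\}$. The function $\phi$ equals $1$ on that rectangle and is supported in $\{(s,u)\in[-3,10]\times[-3,3]\}$.

### 2.2. The system and its Lyapunov functions

We call a sequence $(\varepsilon_j,r_j,R_j)_{j\ge1}$ *admissible* if

$$
0<\varepsilon_j\le1,\qquad 1/R_j\le r_j\le1/10,\qquad R_{j+1}\ge R_j^2,
$$

and $R_1$ exceeds a fixed large constant. This constant is chosen so that the rectangles $R_j\mathcal R$ are disjoint and

$$
\eta_j:=\frac1{10\log R_j}\le\eta_0 .
$$

Write $x=(\hat x,x')\in\mathbf R^2\times\mathbf R^{d-2}$, and define

$$
V(x):=\begin{cases}R_j^2\,U_{r_j,\eta_j}(\hat x/R_j)+|x'|^2/2&\text{if }\hat x\in R_j\mathcal R,\\ |x|^2/2&\text{otherwise,}\end{cases}
\qquad F(x):=1+\sum_j\varepsilon_j\,\phi(\hat x/R_j). \tag{2.3}
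$$

These functions are smooth, and $1\le F\le2$. By Lemma 2.1, the derivatives of $V$ of order at least two are bounded, as are all derivatives of $F$, and

$$
c|x|^2\le V(x)\le C|x|^2,\qquad \frac{c|x|}{\log(2+|x|)}\le|\nabla V(x)|\le C|x|. \tag{2.4}
$$

All these bounds are uniform over admissible sequences. Set

$$
\mathcal D:=|y|^2+|\nabla V|^2,\qquad \mathcal H(\Phi):=e^{-\Phi}Le^{\Phi}=L\Phi+\tfrac12|\partial_y\Phi|^2 .
$$

**Lemma 2.2.** *There is $\kappa_0\in(0,1/4]$, independent of the admissible sequence, with the following properties.*

(i) *The function $G:=H+\kappa_0\,y\cdot\nabla V$ satisfies $H/2\le G\le2H$ and $\mathcal H(G)\le d/2-\kappa_0\mathcal D/2$.*

(ii) *If $d=2$, the function $\Psi_j:=2H+\kappa_0\varepsilon_j\,\chi(x/R_j)\,y\cdot\nabla V$ satisfies $H\le\Psi_j\le3H$ and*

$$
\mathcal H(\Psi_j)\le2-\tfrac12\kappa_0\varepsilon_j\,\chi(x/R_j)\,\mathcal D .
$$

(iii) *Every invariant law $\mu$ satisfies $\mu(e^G)\le C$. If $d=2$ and $0<\theta<1$, then $\mu\big(e^{(1-\theta)\Psi_j+\theta G}\big)\le C_\theta$, where $C_\theta$ depends only on $\theta$.*

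*Proof.* For a number $\beta$ and a vector field $b(x)$, direct computation gives

$$
\mathcal H(\beta H+y\cdot b)=\frac{\beta d}2-\beta\Big(F-\frac\beta2\Big)|y|^2+y\cdot(Db)y-b\cdot\nabla V+(\beta-F)\,y\cdot b+\frac{|b|^2}2 .
$$

Let $K$ bound the operator norms of $\nabla^2V$ and, when $d=2$, of $D(\chi(\cdot/R_j)\nabla V)$. By (2.4) we can choose $\kappa_0$ such that $\kappa_0(K+1)\le1/4$ and $\kappa_0|y\cdot\nabla V|\le H/2$.

Take $\beta\in\{1,2\}$ and $b=\kappa\tilde\chi\nabla V$, where $0<\kappa\le\kappa_0$ and $\tilde\chi$ is either $1$ or $\chi(\cdot/R_j)$. We have $|\beta-F|\le1$ and $|y||\nabla V|\le|y|^2+|\nabla V|^2/4$. So the last four terms above add up to at most

$$
\kappa(K+1)|y|^2\,\mathbf 1_{\operatorname{supp}\tilde\chi}-\tfrac12\kappa\tilde\chi|\nabla V|^2 .
$$

For $\beta=1$ the second term of the identity is at most $-|y|^2/2$, which gives (i). For $\beta=2$ it is nonpositive everywhere and equals $-2\varepsilon_j|y|^2$ on the support of $\chi(\cdot/R_j)$, which gives (ii).

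Let $\Phi$ be one of the exponents in (iii). Since $\mathcal H$ is convex, (i), (ii) and (2.4) give $\mathcal H(\Phi)\le-1$ outside a ball whose radius depends only on $\theta$ and $d$. Thus $Le^\Phi\le-e^\Phi+C_\theta$, and Itô's formula with localization gives $P_te^\Phi\le e^{-t}e^\Phi+C_\theta$. By invariance and Jensen's inequality,

$$
\mu(e^\Phi\wedge k)\le\mu\big((e^{-t}e^\Phi+C_\theta)\wedge k\big).
$$

Let $t\to\infty$ and then $k\to\infty$. □

The function $G$ decreases too slowly in the canals to satisfy (1.3). We correct this by stretching the corresponding energy levels.

**Lemma 2.3.** *For every admissible sequence and every $\alpha\in(0,1)$, the system (2.3) satisfies Hypothesis 1.1 with a smooth function $\Gamma$ such that $(1+G)^\alpha\le\Gamma\le C(1+G)^{(1+\alpha)/2}$.*

*Proof.* In this proof the constants may depend on $\alpha$. For $g\ge0$ let

$$
m(g):=\frac{\alpha}{1+g}+\frac{1-\alpha}{60\pi}\sum_j\sum_{e\in\mathcal C_{r_j}}\frac{R_j^2}{(\eta_jR_j^2)^2+(g-eR_j^2)^2},\qquad \Gamma:=\exp\int_0^Gm(g)\,dg .
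$$

The numbers $e$ lie in a fixed compact subset of $(0,\infty)$. The fraction indexed by $(j,e)$ is at most

- $C/R_j^2$ if $g\le eR_j^2/2$;
- $100\log^2R_j/R_j^2$ if $eR_j^2/2<g<2eR_j^2$;
- $4R_j^2/g^2$ if $g\ge2eR_j^2$.

Its logarithmic derivative is bounded by $\min\{(\eta_jR_j^2)^{-1},\,2|g-eR_j^2|^{-1}\}$. Since $R_j$ grows at least geometrically,

$$
m(g)+\frac{|m'(g)|}{m(g)}\le C\,\frac{\log^2(2+g)}{1+g}. \tag{2.5}
$$

The fractions with $g\le eR_j^2/2$ contribute at most $C$ to $\int_0^gm$. Each other fraction has total integral at most $\pi/\eta_j=10\pi\log R_j$, and its index satisfies $R_j^2\le Cg$. As $R_{j+1}\ge R_j^2$, these integrals add up to at most $30\pi\log(1+g)+C$. This proves the bounds on $\Gamma$.

Next we claim that

$$
m(G)\,\mathcal D\ge c\quad\text{whenever }G\ge1. \tag{2.6}
$$

If $\hat x$ lies in no rectangle $R_j\mathcal R$, or if $\hat x\in R_j\mathcal R$ and $|y|+|x'|\ge R_j$, then $\mathcal D\ge cG$, and the first term of $m$ suffices. In the remaining case,

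$$
\big|G-R_j^2U_{r_j,\eta_j}(\hat x/R_j)\big|\le CR_j(|y|+|x'|).
$$

Then (2.2) gives

$$
R_j^2\,\mathcal D\ge c\big((\eta_jR_j^2)^2+\operatorname{dist}(G,R_j^2\mathcal C_{r_j})^2\big),
$$

and one of the fractions of index $j$ yields (2.6).

We have $LG\le\mathcal H(G)$ and $|\partial_yG|^2\le CG$. Hence, for $G\ge1$,

$$
\frac{L\Gamma}{\Gamma}=m\,LG+\tfrac12(m^2+m')|\partial_yG|^2\le-c+C\frac{\log^4(2+G)}{1+G}.
$$

Moreover,

$$
\frac{|\partial_y\Gamma|^2}{\Gamma}=\Gamma m^2|\partial_yG|^2\le C(1+G)^{(\alpha-1)/2}\log^4(2+G)\le C .
$$

This proves (1.3). The other requirements follow from (2.4) and (2.5), with $\nu$ small. □

By [14, Corollary 2.2], the system has a unique invariant law $\mu$; see also [17].

## 3. Failure of uniform exponential decay and of the Poincaré inequality

Let $L_0^p(\mu)$ be the space of centred functions of $L^p(\mu)$, and set $\|f\|_{k,p}:=\sum_{i\le k}\|D^if\|_{L^p(\mu)}$. This section is devoted to our main result.

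**Theorem 3.1.** *Let $d\ge2$ and $0<\varepsilon_0\le1$. There are smooth functions $V$ and $F$ with the following properties.*

(a) *$V$ satisfies (2.4), and its derivatives of order at least two are bounded. The friction satisfies $1\le F\le1+\varepsilon_0$, depends only on $(x_1,x_2)$, and tends to $1$ as $|(x_1,x_2)|\to\infty$.*

(b) *Hypothesis 1.1 holds, and $\mu(e^{c|z|^2})<\infty$ for some $c>0$.*

(c) *For no $k\ge0$, $p\in(1,\infty)$ and $C,\gamma>0$ does the estimate*

$$
\|P_tf-\mu(f)\|_{L^p(\mu)}\le Ce^{-\gamma t}\|f\|_{k,p}\qquad(t\ge0) \tag{3.1}
$$

*hold for all $f\in C_b^\infty(\mathbf R^{2d})$. In particular, $P_t$ has norm $1$ on $L^p_0(\mu)$ for all $t\ge0$ and $p\in(1,\infty)$.*

(d) *For no $a\in[0,2)$ and $C>0$ does the inequality*

$$
\operatorname{Var}_\mu f\le C\int(1+|z|)^a\big(|\partial_xf|^2+|\partial_yf|^2\big)\,d\mu
$$

*hold for all $f\in C_b^\infty(\mathbf R^{2d})$.*

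*Remark* 3.1. Keep $V$ and replace $F$ by any positive constant. Since $\nabla^2V$ is bounded and $|\nabla V|\to\infty$, the Gibbs law satisfies the Poincaré inequality. This inequality and a bounded Hessian imply (3.1) with $k=0$ and $p=2$; see [4, 15]. Both properties are thus destroyed by an arbitrarily small perturbation of the friction, which for $d=2$ vanishes at infinity.

*Remark* 3.2. Geometric ergodicity in total variation, which underlies [14, Lemma 3.2], gives (1.2) with $C_f=C\|f\|_\infty$. By interpolation, one may take $C_f=C\|f\|_{L^p(\mu)}$ for every $p>2$, with a rate depending on $p$. Theorem 3.1 shows that this range of exponents is optimal under Hypothesis 1.1.

The theorem follows from an estimate on a single canal. Set

$$
\iota:=\min\{\tfrac14,\ a_0(n)-a_0(n-1)\},\qquad r(\varepsilon):=\tfrac14\sqrt{\kappa_0\iota\varepsilon}\le\tfrac1{16}.
$$

**Proposition 3.1.** *Let $d=2$. For every $\varepsilon\in(0,1]$ there is $R_*(\varepsilon)$ with the following property. Suppose that an admissible sequence contains a triple $(\varepsilon,r(\varepsilon),R)$ with $R\ge R_*(\varepsilon)$. Then there are closed sets $S\subset B\subset\{|x|\ge R\}$ in $\mathbf R^4$ such that*

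$$
\operatorname{dist}(S,B^c)\ge\frac R{\log R},\qquad \mu(B)\ge e^{-(2\Lambda+1)R^2},
$$

*and*

$$
\boxed{\ \mathsf P_\mu\big(Z_t\in S\text{ for all }0\le t\le\log R\big)\ \ge\ \frac{\mu(B)}{\log^4R}.\ } \tag{3.2}
$$

The proof has four steps.

1. Crossing the ridge at its warm end costs $2\Lambda R^2$, so the canal has mass at least $e^{-(2\Lambda+o(1))R^2}$.
2. Up to events of much smaller probability, a particle found in the canal has entered the cold box from upstream.
3. Such a particle may stay on the ridge and fall into the canal late. This is at most a constant times as likely as falling early.
4. A particle which falls early remains in the canal for a time $\log R$.

### 3.1. Rescaling

In Subsections 3.1–3.5, $d=2$, the number $\varepsilon$ is fixed, and $\mathsf P=\mathsf P_\mu$. All limits refer to $R\to\infty$. They may depend on $\varepsilon$, but are uniform over the admissible sequences containing $(\varepsilon,r(\varepsilon),R)$. Set

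$$
r=r(\varepsilon),\quad \kappa=\kappa_0\varepsilon,\quad \bar F=1+\varepsilon,\quad \rho=\frac r{1000},\quad \vartheta=\frac{\kappa\rho^2}8,
$$

$$
\sigma=\frac1R,\quad \eta=\frac1{10\log R},\quad T=\frac{3\bar F}\eta,\quad N=\log^3R .
$$

The process $(q_t,p_t):=Z_t/R$ solves

$$
dq=p\,dt,\qquad dp=-\nabla U^R(q)\,dt-F^R(q)\,p\,dt+\sigma\,dW, \tag{3.3}
$$

where $U^R(q)=V(Rq)/R^2$ and $F^R(q)=F(Rq)$. The other canals lie in $\{|q|\le CR^{-1/2}\}\cup\{|q|\ge R\}$. Hence $\nabla U^R\to\nabla U_{r,0}$ locally uniformly on $\mathbf R^2$, and $F^R\to1+\varepsilon\phi$ locally uniformly on $\mathbf R^2\setminus\{0\}$.

Write $v=p_2$ and $\zeta=(u,v)$. While $q\in\mathcal B$, the transverse variable $\zeta$ solves the autonomous equation

$$
du=v\,dt,\qquad dv=-\bar w'(u)\,dt-\bar Fv\,dt+\sigma\,dW^2 . \tag{3.4}
$$

For $0<k<3/4$ define

$$
\mathcal K_k:=\{\zeta:\ u>0,\ v^2/2+\bar w(u)\le-kr^2\},\qquad \mathcal K:=\mathcal K_{1/400}.
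$$

By (2.1), these are compact neighbourhoods of $(2r,0)$ contained in $\{0<u<4r\}$. Each lies in the interior of those with smaller index. We describe three subsets of the phase space in the rescaled coordinates:

$$
B:=\{0\le s\le6,\ \zeta\in\mathcal K\},\qquad S:=\{1\le s\le5,\ \zeta\in\mathcal K_{1/2}\},
$$

$$
\Sigma:=\{6\le s\le7,\ |p_1|\le\tfrac12,\ |u|<1\}.
$$

The set $\Sigma$ is a gate upstream of $B$. In the original coordinates $B\subset\{|x|\ge R\}$, and $\operatorname{dist}(S,B^c)\ge R/\log R$ for large $R$.

### 3.2. A lower bound on the mass of the canal

**Lemma 3.1.** *For $R$ large, $\mu(\Sigma\cap\{\zeta\in\mathcal K\})\ge\exp\big(-(2\Lambda+\vartheta/4)R^2\big)$.*

*Proof.* For a $C^1$, piecewise $C^2$ path $\xi:[0,t_1]\to\mathbf R^2$, let

$$
I(\xi):=\frac12\int_0^{t_1}\big|\ddot\xi+\nabla U_{r,0}(\xi)+(1+\varepsilon\phi(\xi))\dot\xi\big|^2dt .
$$

We first construct a path with $I(\xi)\le2\Lambda+\vartheta/8$ which is successively at rest at the following critical points of $U_{r,0}$:

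$$
(0,0),\quad(n,0),\quad(n+11,0),\quad(n+11,4),\quad(n+11,4+2r),\quad(n+\tfrac{13}2,4+2r).
$$

By cubic interpolation over a unit time, a state of rest at a critical point can be joined to any nearby state, in either direction, at a cost tending to $0$ with their distance.

The second and fifth legs follow segments of critical points. Their cost tends to $0$ as they are run more slowly.

The other legs lie on the lines $\{q_2=0\}$ and $\{q_1=n+11,\ |q_2|\le n'\}$. There $\phi=0$ and $\nabla U_{r,0}$ is parallel to the line. For the fourth leg, use the solution of $\ddot\xi+\nabla U_{r,0}(\xi)+\dot\xi=0$ released at rest just beyond the ridge. It converges to the well and costs nothing.

For the first and third legs, release a solution of the same equation just before the upper endpoint. Its energy decreases at the rate $|\dot\xi|^2$, so it converges to the lower endpoint. Reverse time on a long piece of it. The reversed path satisfies $\ddot\xi+\nabla U_{r,0}(\xi)+\dot\xi=2\dot\xi$. Its cost is therefore $2\int|\dot\xi|^2$, which is at most twice the difference in height. The two differences in height add up to $a_0(n)+6=\Lambda$, as required.

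By Lemma 2.2(iii), a fixed ball $\{|z|\le C\}$ has $\mu$-measure at least $1/2$. Start (3.3) from $z/R$, with $z$ in this ball. Let $\mathsf Q$ be the law on $[0,t_1]$ of the solution of

$$
dq=p\,dt,\qquad dp=\ddot\xi\,dt+\sigma\,dW
$$

with the same initial point. Both drifts have linear growth, so Girsanov's theorem gives the relative entropy

$$
\operatorname{Ent}(\mathsf Q\,|\,\mathsf P_z)=\frac{R^2}2\,\mathsf E^{\mathsf Q}\int_0^{t_1}\big|\ddot\xi+\nabla U^R(q_t)+F^R(q_t)p_t\big|^2dt .
$$

Under $\mathsf Q$, the uniform distance between $(q,p)$ and $(\xi,\dot\xi)$ is $O(\sigma(1+\sup_{[0,t_1]}|W|))$. The integrand therefore converges to that of $I(\xi)$, except possibly at the countably many times when $\xi=0\ne\dot\xi$. By dominated convergence, the entropy is $R^2(I(\xi)+o(1))$.

The event $A:=\{Z_{t_1}\in\Sigma,\ \zeta_{t_1}\in\mathcal K\}$ has $\mathsf Q$-probability tending to $1$. The entropy inequality

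$$
\mathsf Q(A)\log\frac1{\mathsf P_z(A)}\le\operatorname{Ent}(\mathsf Q\,|\,\mathsf P_z)+\log2
$$

gives $\mathsf P_z(A)\ge\exp(-(I(\xi)+o(1))R^2)$, uniformly on the ball. Integrate over $z$ and use the invariance of $\mu$. □

### 3.3. Entrance into the cold box

Let $\Psi$ be the function of Lemma 2.2(ii) attached to our canal, and set

$$
J_t:=\int_0^t\chi(q_{t'})\big(|p_{t'}|^2+|\nabla U^R(q_{t'})|^2\big)\,dt',
$$

$$
\mathcal G:=\Big\{R^{-2}\Psi(Z_t)+\tfrac\kappa2J_t\le2\Lambda+\vartheta\ \text{ for all }t\le N\Big\}.
$$

For $0\le s\le8$ and $|u|\le1$ we have $U^R=\Lambda+\eta s+\bar w(u)$. Completing the square in $p$ gives, in this region,

$$
R^{-2}\Psi\ge2\Lambda+2\bar w(u)-\bar w'(u)^2-\eta^2 . \tag{3.5}
$$

**Lemma 3.2.** *For $R$ large, $\mathsf P(\mathcal G^c)\le\exp\big(-(2\Lambda+\vartheta/2)R^2\big)$.*

*Proof.* Let $\Phi=(1-\theta)\Psi+\theta G$. The process $\exp\big(\Phi(Z_t)-\int_0^t\mathcal H(\Phi)(Z_{t'})\,dt'\big)$ is a positive local martingale. By Lemma 2.2 and the convexity of $\mathcal H$, its initial expectation is at most $C_\theta$, and it dominates

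$$
\exp\Big((1-\theta)\big(\Psi(Z_t)+\tfrac\kappa2R^2J_t\big)-2t\Big).
$$

The maximal inequality for positive supermartingales gives

$$
\mathsf P(\mathcal G^c)\le C_\theta\exp\big(2N-(1-\theta)(2\Lambda+\vartheta)R^2\big).
$$

Choose $\theta$ such that $\theta(2\Lambda+\vartheta)\le\vartheta/4$. □

Let $\bar\zeta=(\bar u,\bar v)$ be the solution of (3.4) for all times, started from $\zeta_0$. Let $\tau$ be its first hitting time of $\mathcal K$. We introduce two events:

$$
\begin{aligned}
\mathcal E&:=\Big\{Z_0\in\Sigma,\ \ \tau<\infty,\ \ |\bar u|<1\text{ on }[0,\tau],\ \ \int_0^\tau\big(\bar v^2+\bar w'(\bar u)^2\big)dt\le1\Big\},\\
\mathcal A&:=\big\{Z_0\in\Sigma,\ \ \tau\le T/2,\ \ |\bar u|<1\text{ on }[0,\tau]\big\}.
\end{aligned}
$$

Both depend only on $(Z_0,W^2)$. The first describes a fall into the canal at any time, and the second an early fall.

**Lemma 3.3.** *For $R$ large, $\mu(B)\le\mathsf P(\mathcal G^c)+N\,\mathsf P(\mathcal E)$.*

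*Proof.* We work on $\mathcal G\cap\{Z_N\in B\}$. On $\mathcal K$ we have $\bar w\ge-r^2$ and $|\bar w'|\le2r$. Thus (3.5) gives $R^{-2}\Psi(Z_N)\ge2\Lambda-7r^2$. Since $\vartheta\le r^2$,

$$
J_N\le16r^2/\kappa=\iota . \tag{3.6}
$$

On $\mathcal B$ we have $|\nabla U^R|\ge\eta$, and $\eta^2N\to\infty$. So $q$ does not stay in the interior of $\mathcal B$ throughout $[0,N]$. Let $t_0<N$ be its last time on $\partial\mathcal B$ before $N$. By (3.6), each of $a_\eta(n+s_t)$ and $\bar w(u_t)$ has total variation at most $\iota/2$ on $[t_0,N]$.

This excludes $s_{t_0}=-1$, because $s_N\ge0$ and $a_\eta(n)-a_\eta(n-1)\ge\iota$. It also excludes $|u_{t_0}|=1$, because $|\bar w(\pm1)-\bar w(u_N)|\ge1/4$ by (2.1). Therefore $s_{t_0}=8$.

It follows that $s$ goes from $7$ to $6$, while staying in $[6,7]$, during some interval contained in $(t_0,N]$. Let $\Theta$ be the set of times in this interval at which $|p_1|\le1/2$. At the other times, $|p_1|\le2p_1^2$. Hence

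$$
1\le\tfrac12|\Theta|+2J_N\le\tfrac12|\Theta|+\tfrac12,
$$

so that $|\Theta|\ge1$.

For $t\in\Theta$, we have $Z_t\in\Sigma$, and $\zeta$ solves (3.4) on $[t,N]$ with $|u|<1$ and $\zeta_N\in\mathcal K$. By (3.6), the pair $(Z_t,W_{t+\cdot}-W_t)$ realizes the event $\mathcal E$. For each fixed $t$ this pair has the law of $(Z_0,W)$. Fubini's theorem now gives $\mathsf P(\mathcal G\cap\{Z_N\in B\})\le N\,\mathsf P(\mathcal E)$. □

### 3.4. Early and late falls

Let $(\bar s,\bar p)$ start from the initial value of $(s,p_1)$ and solve

$$
d\bar s=\bar p\,dt,\qquad d\bar p=-(\eta+\bar F\bar p)\,dt+\sigma\,dW^1 .
$$

If $Z_0\in\Sigma$, the solution of (3.3) coincides with $(\bar s,\bar p,\bar\zeta)$ as long as $0<\bar s<8$ and $|\bar u|<1$. The event

$$
\mathcal T:=\Big\{\sup_{t\le\log^2R}\sigma|W^1_t|\le\tfrac1{100}\Big\}
$$

is independent of $(Z_0,W^2)$, and $\mathsf P(\mathcal T)\to1$. On $\mathcal T\cap\{Z_0\in\Sigma\}$, solving the linear equation gives

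$$
|\bar s_t-s_0+\eta t/\bar F|\le\tfrac12+\eta+\tfrac3{100}\le\tfrac34\qquad(t\le\log^2R).
$$

Consequently, on this event,

$$
2\le\bar s_t<8\ \text{ on }[0,T+\log R],\qquad 2\le\bar s_t\le5\ \text{ on }[T,T+\log R]. \tag{3.7}
$$

**Lemma 3.4.** *For $R$ large, $\mathsf P(Z_t\in S\text{ for all }0\le t\le\log R)\ge\frac12\mathsf P(\mathcal A)$.*

*Proof.* The flow of (3.4) with $\sigma=0$ decreases $v^2/2+\bar w(u)$, so it preserves each $\mathcal K_k$. By LaSalle's principle and compactness, it maps $\mathcal K$ into $\mathcal K_{2/3}$ in a time $t_2$ depending only on $\varepsilon$.

Compare the noisy solution with this flow on successive intervals of length $t_2$, using Gronwall's lemma. If the solution starts in $\mathcal K$ and $\sup\sigma|W^2|$ is below a threshold depending only on $\varepsilon$, then it satisfies $|u|<1$ throughout. It also lies in $\mathcal K_{3/5}$ at the end of each interval, and in $\mathcal K_{1/2}$ from time $t_2$ on. On $[0,\log^2R]$, the condition on the noise holds with probability tending to $1$.

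Apply the strong Markov property at $\tau$. Conditionally on $\mathcal A$, with probability tending to $1$, we have $|\bar u|<1$ on $[0,T+\log R]$ and $\bar\zeta\in\mathcal K_{1/2}$ on $[T,T+\log R]$. If the independent event $\mathcal T$ also occurs, (3.7) shows that $Z_t\in S$ on $[T,T+\log R]$. Stationarity concludes the proof. □

**Lemma 3.5.** *For $R$ large,*

$$
\mathsf P(\mathcal E)\le C\,\mathsf P(\mathcal A)+2\,\mathsf P(\mathcal G^c)+2e^{-(2\Lambda+1)R^2}.
$$

*Proof.* Let $\mathcal E':=\mathcal E\cap\{\tau>T/2\}$. By independence,

$$
\mathsf P(\mathcal E)\le\mathsf P(\mathcal A)+2\,\mathsf P(\mathcal E'\cap\mathcal T). \tag{3.8}
$$

*A late fall requires a long stay on the ridge.* We claim that

$$
\mathcal E'\cap\mathcal T\cap\mathcal G\ \subset\ \mathcal F:=\{Z_0\in\Sigma,\ |\bar u_t|\le\rho\text{ for all }t\le T/4\}. \tag{3.9}
$$

On the left-hand event, (3.7) shows that $\zeta=\bar\zeta$ and $2\le s<8$ on $[0,T/2]$. By the definition of $\mathcal E$, there is $t_3\in[T/4,T/2]$ at which $v^2+\bar w'(u)^2\le4/T$. Thus $\zeta_{t_3}$ is close to $(0,0)$ or to $(2r,0)$. The latter is impossible since $\zeta_{t_3}\notin\mathcal K$. Hence $|\zeta_{t_3}|^2\le4/T$.

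By (3.5), $R^{-2}\Psi(Z_{t_3})\ge2\Lambda-o(1)$. On $\mathcal G$ this forces $J_{t_3}\le4\vartheta/\kappa=\rho^2/2$. The total variation of $\bar w(u_t)$ on $[0,t_3]$ is then at most $\rho^2/4$. As $\bar w(u_{t_3})=o(1)$ and $\bar w(\pm\rho)=-\rho^2/2$, we obtain $|u|\le\rho$ on $[0,t_3]$. This proves (3.9).

*A small shift of the noise turns this stay into an early fall.* Replace $W^2_t$ by $W_t^2+\sigma(t\wedge1)$. Let $f$ solve

$$
\ddot f+\bar F\dot f-f=\sigma^2\mathbf 1_{[0,1]},\qquad f(0)=\dot f(0)=0 .
$$

The characteristic roots are $\lambda$ and $-1/\lambda$, where $\sqrt2-1\le\lambda\le(\sqrt5-1)/2$. Explicitly,

$$
f(t)=\sigma^2\int_{(t-1)^+}^t\frac{e^{\lambda t'}-e^{-t'/\lambda}}{\lambda+1/\lambda}\,dt' .
$$

This function increases, and reaches $r/4$ at a time

$$
t_*=\frac2\lambda\log R+O(1)\le5\log R\le T/4 .
$$

For large $R$ we have $r/8\le f\le r/4$ and $0\le\dot f\le0.62f$ on $[t_*-1,t_*]$.

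On $\mathcal F$, both $\bar u$ and $\bar u+f$ stay in $[-\rho,r/2]$ up to time $t_*$. Equation (3.4) is linear there. So on $[0,t_*]$ the solution driven by the shifted noise is exactly $(\bar u+f,\bar v+\dot f)$.

By the mean value theorem, $|\bar v|\le2\rho$ at some time of $[t_*-1,t_*]$. Since $f\ge125\rho$, at this time the shifted position is at least $0.99f$, and the shifted velocity has modulus at most $0.64f$. The shifted energy $v^2/2+\bar w(u)$ is then at most $-f^2/4\le-r^2/256$, so the shifted solution is in $\mathcal K$. The shift therefore maps $\mathcal F$ into $\mathcal A$.

The Cameron–Martin density of the shift is $\exp(\sigma W_1^2-\sigma^2/2)$, where $W^2_1$ is the second coordinate of $W$ at time $1$. With $C_0:=\sqrt{4\Lambda+2}$, we get

$$
\mathsf P\big(\mathcal F\cap\{\sigma W_1^2\le C_0\}\big)\le\mathsf E\Big[\mathbf 1_{\mathcal A\cap\{\sigma W^2_1\le C_0+\sigma^2\}}\,e^{\sigma W_1^2-\sigma^2/2}\Big]\le e^{C_0+1}\mathsf P(\mathcal A).
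$$

Also $\mathsf P(\sigma W_1^2>C_0)\le e^{-(2\Lambda+1)R^2}$. Combining these bounds with (3.8) and (3.9) proves the lemma. □

### 3.5. Proof of Proposition 3.1

The event $\mathcal A$ contains $\{Z_0\in\Sigma,\ \zeta_0\in\mathcal K\}$. By Lemma 3.1,

$$
\mathsf P(\mathcal A)\ge e^{-(2\Lambda+\vartheta/4)R^2}.
$$

By Lemma 3.2, the error terms in Lemmas 3.3 and 3.5 are therefore $o(\mathsf P(\mathcal A))$. Hence $\mu(B)\le CN\,\mathsf P(\mathcal A)$. Since $N=\log^3R$, Lemma 3.4 gives (3.2) for large $R$. It also gives $\mu(B)\ge\mathsf P(\mathcal A)/2\ge e^{-(2\Lambda+1)R^2}$. □

### 3.6. Proof of Theorem 3.1

Take $\varepsilon_j=\varepsilon_0/j$ and $r_j=r(\varepsilon_j)$. Choose $R_j\ge R_*(\varepsilon_j)$ growing fast enough for the sequence to be admissible. Parts (a) and (b) follow from Section 2.

The coordinates $(x_1,x_2,y_1,y_2)$ evolve autonomously, so Proposition 3.1 applies to them. We regard its sets $S_j\subset B_j$ as cylinders in $\mathbf R^{2d}$. Put $\ell_j:=\log R_j$ and $b_j:=\mu(B_j)$. By (b) and the proposition,

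$$
e^{-(2\Lambda+1)R_j^2}\le b_j\le Ce^{-cR_j^2}. \tag{3.10}
$$

Mollifying the indicator of a neighbourhood of $S_j$ gives smooth functions $f_j$ with

$$
\mathbf 1_{S_j}\le f_j\le\mathbf 1_{B_j},\qquad |D^kf_j|\le C_k(\ell_j/R_j)^k\,\mathbf 1_{B_j}.
$$

In particular $\|f_j\|_{k,p}\le C_kb_j^{1/p}$.

Suppose that (3.1) holds. By (3.2) and Hölder's inequality,

$$
\frac{b_j}{\ell_j^4}\le\int f_j\,P_{\ell_j}f_j\,d\mu\le b_j^2+Ce^{-\gamma\ell_j}\,b_j .
$$

In view of (3.10), this is false for large $j$. If the contraction $P_t$ had norm less than $1$ on $L_0^p(\mu)$ for some $t$, the semigroup property would give (3.1) with $k=0$. This proves (c).

For (d), inequality (3.2) gives, for large $j$,

$$
\operatorname{Var}_\mu f_j\ge\mu(S_j)-b_j^2\ge\frac{b_j}{2\ell_j^4}.
$$

By (b) and (3.10), the integral of $(1+|z|)^2$ over $\{|z|>R_j\ell_j\}$ is at most $b_j$ for large $j$. Therefore

$$
\int(1+|z|)^a|Df_j|^2d\mu\le C\,(\ell_j/R_j)^2(R_j\ell_j)^a\,b_j\le C\ell_j^4R_j^{a-2}\,b_j .
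$$

For $a<2$ this is negligible compared with $\operatorname{Var}_\mu f_j$. □

## 4. Variance of the ergodic averages

The numerical method of [14] approximates $\mu(f)$ by an average along one trajectory. Under uniform exponential decay in $L^2(\mu)$, the exact stationary average over $[0,t]$ has variance $O(1/t)$ for every $f\in L^2(\mu)$. Hypothesis 1.1 does not guarantee this.

**Theorem 4.1.** *For the system of Theorem 3.1, there is $f\in L^2(\mu)$ such that*

$$
\limsup_{t\to\infty}\ t\,\mathsf E_\mu\Big|\frac1t\int_0^tf(Z_{t'})\,dt'-\mu(f)\Big|^2=\infty .
$$

*Proof.* Suppose not. By the Banach–Steinhaus theorem, there is $C_1>0$ such that

$$
\operatorname{Var}\int_0^tf(Z_{t'})\,dt'\le C_1t\,\|f\|^2\qquad\text{for all }t>0,\ f\in L^2(\mu).
$$

Here and below, norms and scalar products are those of $L^2(\mu)$. Fix $t=16C_1$, and consider the Markov operator

$$
Q:=\frac2{t^2}\int_0^t(t-t')P_{t'}\,dt' .
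$$

If $f$ vanishes outside $B_j$ and $j$ is large, then

$$
\langle f,Qf\rangle=\mathsf E_\mu\Big|\frac1t\int_0^tf(Z_{t'})\,dt'\Big|^2\le\Big(\frac1{16}+b_j\Big)\|f\|^2\le\frac18\|f\|^2 .
$$

For nonnegative unit vectors $f,g$ vanishing outside $B_j$, positivity gives

$$
\langle g,Qf\rangle\le\langle f+g,Q(f+g)\rangle\le\tfrac12 .
$$

The positivity-preserving operator $Q_j:=\mathbf 1_{B_j}Q\,\mathbf 1_{B_j}$ thus has norm at most $1/2$.

Let $k_j:=\lfloor\ell_j/t\rfloor$. The number $\langle\mathbf 1_{B_j},Q_j^{k_j}\mathbf 1_{B_j}\rangle$ is the probability that the stationary process lies in $B_j$ at $k_j+1$ random times. These times are independent of the process and belong to $[0,\ell_j]$. By (3.2),

$$
\frac{b_j}{\ell_j^4}\le\langle\mathbf 1_{B_j},Q_j^{k_j}\mathbf 1_{B_j}\rangle\le2^{-k_j}b_j,
$$

which is false for large $j$. □

## 5. Conclusion

In dimension $d\ge2$, Talay's Lyapunov hypothesis implies neither uniform exponential decay in $L^2(\mu)$, nor a Poincaré inequality, nor finite asymptotic variance for all square integrable observables. This remains so if one adds quadratic growth of the potential, a bounded Hessian, uniqueness of the critical point and arbitrarily small oscillation of the friction. Any extension of the non-equilibrium results of [7, 12] to this class therefore needs a further assumption.

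Our construction uses two space directions and gives no rate for the convergence of $F$ to $1$. We do not know whether a similar example exists for $d=1$, or how fast $F-1$ can decay in such an example.

## References

[1] D. Bakry, P. Cattiaux and A. Guillin (2008) Rate of convergence for ergodic continuous Markov processes: Lyapunov versus Poincaré. *J. Funct. Anal.* **254**, 727–759.

[2] P. Cattiaux, A. Guillin and P.-A. Zitt (2013) Poincaré inequalities and hitting times. *Ann. Inst. H. Poincaré Probab. Statist.* **49**, 95–118.

[3] H. Dietert (2023) $L^2$-hypocoercivity for non-equilibrium kinetic equations. arXiv:2310.13456.

[4] J. Dolbeault, C. Mouhot and C. Schmeiser (2015) Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* **367**, 3807–3828.

[5] M.I. Freidlin and A.D. Wentzell (1998) *Random Perturbations of Dynamical Systems*, 2nd ed. Springer.

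[6] O. Häggström (2005) On the central limit theorem for geometrically ergodic Markov chains. *Probab. Theory Relat. Fields* **132**, 74–82.

[7] X. Huang, E. Kopfer and P. Ren (2025) Log-Sobolev inequalities and exponential ergodicity for non-degenerate and degenerate McKean–Vlasov SDEs. arXiv:2501.16092.

[8] A. Iacobucci, S. Olla and G. Stoltz (2019) Convergence rates for nonequilibrium Langevin dynamics. *Ann. Math. Québec* **43**, 73–98.

[9] I. Kontoyiannis and S.P. Meyn (2012) Geometric ergodicity and the spectral gap of non-reversible Markov chains. *Probab. Theory Relat. Fields* **154**, 327–339.

[10] R. Landauer (1975) Inadequacy of entropy and entropy derivatives in characterizing the steady state. *Phys. Rev. A* **12**, 636–638.

[11] P. Monmarché (2019) Hypocoercivité $L^2$, inégalité de concentration, temps d'atteinte et fonctions de Lyapunov. arXiv:1911.01748.

[12] P. Monmarché (2025) $L^2$ geometric ergodicity for the kinetic Langevin process with non-equilibrium steady states. arXiv:2501.18004.

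[13] P. Monmarché and S. Wang (2023) Logarithmic Sobolev inequalities for non-equilibrium steady states. arXiv:2309.07858.

[14] D. Talay (2002) Stochastic Hamiltonian systems: exponential convergence to the invariant measure, and discretization by the implicit Euler scheme. *Markov Processes Relat. Fields* **8**, 163–198.

[15] C. Villani (2009) Hypocoercivity. *Mem. Amer. Math. Soc.* **202**, no. 950.

[16] F.-Y. Wang (2017) Hypercontractivity and applications for stochastic Hamiltonian systems. *J. Funct. Anal.* **272**, 5360–5383.

[17] L. Wu (2001) Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems. *Stoch. Process. Appl.* **91**, 205–238.
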